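# NONCOMPUTABLE STABILITY THRESHOLDS IN FEEDBACK NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the exact condition for a continuous-time feedback network to reach a unique equilibrium, for every input and all activation functions within a given slope bound. For networks with rational weights, some linear neurons and otherwise nondecreasing activations, we determine the possible values of the critical slope. The finite positive values are exactly the positive suprema of computable sequences of rationals. The critical slope therefore need not be computable. Moreover, no algorithm distinguishes a critical slope below one from an infinite one. For networks with no designated linear neurons, we construct a rational line of weight matrices along which convergence for all 1-Lipschitz activations is lost at a noncomputable point.

## Introduction

A feedback network of Hopfield's type [1] computes by relaxing to an equilibrium, and it can be trained by differentiating that equilibrium with respect to the weights [2]-[4]. Its output is well defined when every initial state leads to the same equilibrium. Atiya [4] proved that this holds for every input if $\sum w_{ij}^2<1/\max(f')^2$, and he noted that the constraint can be too restrictive. His condition uses the activation $f$ only through a bound on its slope, and many later conditions are of the same kind (see for example [5]-[7]). Each gives a lower bound for the critical gain, the slope at which convergence can first fail. One would like to know this number itself.

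We show that in general it cannot be computed. When linear neurons are allowed beside the nonlinear ones, the finite positive critical gains of rational networks are exactly the positive numbers that a program can approach from below. No algorithm approximates the critical gain within any fixed factor. In Atiya's own model, with one nonlinear activation shared by all neurons, the set of matrices satisfying the conclusion of his theorem for all activations with $|f'|\le1$ has a noncomputable boundary point on a rational line.

In control theory the critical gain is called the absolute stability margin. The standard test for it is that of Zames and Falb [8], which Kharitenko [9] recently showed is not necessary. Stability under switching is NP-hard [10], and boundedness of matrix products is undecidable [11], although the corresponding threshold, the joint spectral radius, is computable to any accuracy. Stability with a *prescribed* nonlinearity is undecidable for saturated maps [12] and for polynomial vector fields [13],[14]. In our problem the nonlinearity is arbitrary, so a computation cannot be written into it. Instead we build a network that loses energy unless certain activations are exactly quadratic, and we use these activations to compute.

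Several ideas are borrowed. The energy is a classical Lur'e-Postnikov function. Flows are embedded in Hamiltonian systems by a form of the cotangent lift, as in Tao [15]. Recursive restarting is due to Hooper [16], the coding of stacks by numbers follows Moore [17], and the two-phase clock is Branicky's [18]. The form of the characterization is modeled on the theorem of Hochman and Meyerovitch on entropies of tilings [19].

## The Feedback Network

Consider $n$ neurons governed by

$$\dot u=-u+W\mathbf f(u)+b,\qquad \mathbf f(u)=(f_1(u_1),\dots,f_n(u_n))^T.\qquad(1)$$

The network *settles* if, for every constant input $b\in\mathbb R^n$, it has a unique equilibrium and every solution tends to it. A *sigmoid of gain* $g$ is a bounded $C^\infty$ function with $0<f'\le g$.

A *mixed network* is a rational matrix $W$ together with a division of the neurons into linear ones, for which $f_i(u)=u$, and nonlinear ones. A gain $g>0$ is *safe* if the network settles whenever its nonlinear neurons have nondecreasing $g$-Lipschitz activations. The *critical gain* is the supremum of the safe gains, or zero if there are none. A real number is *left computable* if it is the supremum of a computable sequence of rationals.

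*Theorem 1:* (a) A positive real number is the critical gain of a mixed network if and only if it is left computable. The network can be chosen so that, for every $g$ above this number, it fails to settle with one suitable sigmoid of gain $g$ at all its nonlinear neurons.

(b) From a Turing machine one can compute a mixed network whose critical gain is infinite if the machine halts, and $0.98$ otherwise.

*Theorem 2:* There are rational square matrices $W_0,W_1$ and a noncomputable $\gamma\in(0,1)$ such that the network $W=W_0+tW_1$ behaves as follows. If $0\le t<\gamma$, it settles for all 1-Lipschitz activations, monotone or not. If $t>\gamma$, it fails to settle with one suitable sigmoid of gain 1 at all its neurons.

In particular, for a fixed number of neurons, it is undecidable whether a rational network settles for every bounded differentiable $f$ with $|f'|\le1$. We begin with the easy half of Theorem 1(a).

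*Lemma 1:* Assign a compact interval to each neuron, and let $\mathcal F$ consist of all $\mathbf f$ whose difference quotients lie in these intervals. Let $W=\Gamma B$. Suppose that for every $\mathbf f\in\mathcal F$ with $\mathbf f(0)=0$, all solutions of

$$\dot x=-x+B\mathbf f(\Gamma x)\qquad(2)$$

tend to zero. Then (1) settles for every $\mathbf f\in\mathcal F$.

*Proof:* Let $h(T)$ be the maximum of $\min_{0\le t\le T}|x(t)|$ over these $\mathbf f$ and over $|x(0)|=1$. The functions form a compact set under locally uniform convergence, so $h(T)<1/2$ for some integer $T$. The class is invariant under the scalings $\mathbf f\mapsto\mathbf f(r\,\cdot)/r$. Hence this inequality gives uniform exponential decay in (2).

Taking $\mathbf f$ linear shows that $I-B\Sigma\Gamma$, and therefore $I-W\Sigma$, is invertible for every diagonal matrix $\Sigma$ of allowed slopes. Thus $u\mapsto u-W\mathbf f(u)$ is bi-Lipschitz, and it is onto by invariance of domain (a standard argument, see [7]). So the equilibrium exists and is unique.

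Move it to the origin. A solution of (1) is then $u=\Gamma x+e^{-t}u(0)$, where $x(0)=0$ and $x$ satisfies (2) with an error $O(e^{-t})$. For a suitable $T'$, Gronwall's inequality gives $|x(t+T')|\le|x(t)|/2+O(e^{-t})$. Hence $u\to0$. ∎

With $\Gamma=I$, a rational gain is safe exactly when $h(T)<1/2$ for some integer $T$. The number $h(T)$ is computable, using finite nets of initial states and piecewise linear activations together with Gronwall's inequality. So a program can list the safe rational gains, and every finite critical gain is left computable.

## The Oscillator Network

We next show that a network can impose linear constraints on a system of lossless oscillators. A *scheme* consists of the following rational data.

- Finitely many *modes* $m$, with nonzero integer frequencies $\omega_m$ of distinct absolute values. The state is $z=(z_m)$ with $z_m\in\mathbb C$, regarded as a vector in $\mathbb R^d$. We put $(Jz)_m=i\omega_mz_m$.
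- Finitely many *units* $p$, each with a vector $a_p\in\mathbb R^d$ and a bound $\ell_p>0$.
- A symmetric matrix $Q_0$.
- Finitely many linear forms in $z$ and the unit outputs $Y_p$, called *constraints*.

Let $\kappa>0$ and $0\le\vartheta\le1$. A *motion of steepness* $\vartheta$ is a nonconstant bounded solution, for $t\ge0$, of

$$\dot z=J(z+\kappa Q_0z+\kappa G+b_0),\qquad G=\sum_pY_pa_p,\qquad Y_p=\varphi_p(a_p\cdot z),\qquad(3)$$

along which every constraint is constant. Here $b_0$ is any constant vector, and $\varphi_p$ is any function that is $\vartheta\ell_p$-Lipschitz on the range of its input. The motion is *polynomial* if each $\varphi_p$ is a polynomial with $|\varphi_p'|\le\vartheta\ell_p$ on that range.

Extend each $\varphi_p$ from this range to $\mathbb R$ with the same Lipschitz bound. The bracket in (3) is then the gradient of a conserved energy, which is strongly convex for small $\kappa$. Its minimum is the only equilibrium, so a motion stays away from equilibrium.

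Throughout, $C$, $c$ and the constants in $O(\cdot)$ are computable from the scheme. They do not depend on $\kappa$ or on the activations. For a mixed network $W$, let $W(g)$ be obtained by multiplying the columns of the nonlinear neurons by $g$.

*Proposition 1:* From a scheme one can compute $\kappa_0>0$ and, for each rational $\kappa\in(0,\kappa_0)$, a mixed network $W$ with the following properties.

(i) Let $g\ge1/2$. Suppose that $g$ is unsafe, or that $g\le1$ and $W(g)$ fails to settle for some 1-Lipschitz activations at all its neurons. Then there is a motion of steepness $\min(1,2g-1)$.

(ii) Suppose that there is a polynomial motion of steepness $\vartheta<1$, and let $g>(1+\vartheta)/2$. Then $W$ fails to settle with one sigmoid of gain $g$ at its nonlinear neurons. Also, $W(g)$ fails to settle with one sigmoid of gain 1 at all its neurons.

*Proof:* Give each unit $p$ two nonlinear neurons $p',p''$, and put

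$$L_{p'}=4\ell_p,\quad L_{p''}=2\ell_p,\quad y_j=L_j\big(f_j(u_j)-u_j/2\big),\quad Y_p=y_{p'}+y_{p''}.$$

List the constraints and the quantities $y_{p'}+2y_{p''}$ as one vector $Ez+\sum_jy_jc_j$, padded with zeros to dimension at least $d$. Let $w$ be a variable of this dimension. Put $x=(z,w)$, $A=\mathrm{diag}(J,-I)$ and $u_j=\hat a_j\cdot x$, where $\hat a_j=(a_p,c_j)$ for $j=p',p''$. Define

$$H(x)=\tfrac12|x|^2+\kappa\Big(\tfrac12z^TQ_0z+w^TEz+\sum_jL_j\int_0^{\hat a_j\cdot x}\big(f_j(u)-u/2\big)\,du\Big).$$

Then $\nabla H=x+\kappa Qx+\kappa\sum_jL_jf_j(\hat a_j\cdot x)\hat a_j$ for a rational matrix $Q$. Let $\Pi$ be the projection onto the $w$-space, and let $\mathcal Z$ be the $z$-space.

Rotate the coordinates of $x$ so that any $d$ of them are independent on $\mathcal Z$, and none vanishes identically on the plane of a mode. These conditions hold on an open dense set of rotations. Rational rotations are dense, so one is found by search.

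Take the rotated coordinates as the linear neurons, and put $W=\Gamma B$ with

$$\Gamma x=\big(x,(\hat a_j\cdot x)_j\big),\qquad B\big(x',(f_j)_j\big)=x'+\kappa A\Big(x'+\kappa Qx'+\kappa\sum_jL_jf_j\hat a_j\Big).$$

In the time $\kappa t$, equation (2) becomes

$$\dot x=A\nabla H-v-\kappa A(I+\kappa Q)v,\qquad v_i=\big(x_i-f_i(x_i)\big)/\kappa.\qquad(4)$$

To prove (i), absorb the factor $g$ into the nonlinear activations in the second case. By Lemma 1, some solution of (4) with $\mathbf f(0)=0$ does not tend to zero. In both cases, for small $\kappa$ and whatever the value of $g$, we have $H\ge|x|^2/4$ and $x\cdot\nabla H\ge|x|^2/2$. Put

$$D=|\Pi\nabla H|^2+\sum_ix_iv_i,$$

a sum of nonnegative terms. In the first case $v=0$ and $\dot H=-D$. In the second case we still have, for small $\kappa$ (refer to the Appendix),

$$H(x(2\pi))\le H(x(0))-\tfrac14\int_0^{2\pi}D\,dt.\qquad(5)$$

So the solution is bounded, and $D=0$ on its limit set.

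Take an orbit through a nonzero point of that set. On it $v=0$ and $\Pi\nabla H=0$. Hence $w$ is constant, and so is $Ez+\sum y_jc_j=-w/\kappa$. Since $\nabla H\ne0$, the variable $z$ is nonconstant, and it satisfies (3).

Because $y_{p'}+2y_{p''}$ is constant, corresponding difference quotients of $f_{p'}$ and $f_{p''}$ have the form $q$ and $1-q$. The quotient of $Y_p$ is then $\ell_p(2q-1)$. Both $q$ and $1-q$ are at most $g$, and both are nonnegative if $g>1$. Therefore $|2q-1|\le\min(1,2g-1)$.

To prove (ii), take $w=0$ and

$$f_{p'}(u)=\frac u2+\frac{\varphi_p(u)}{2\ell_p},\qquad f_{p''}(u)=\frac u2-\frac{\varphi_p(u)}{2\ell_p}.$$

Then $x=(z,0)$ solves $\dot x=A\nabla H+\text{const}$, so $u=\Gamma x(\kappa t)$ is a nonconvergent solution of (1) for some input. The slopes lie in $(0,g)$ near the bounded ranges that are visited.

Translate these ranges to disjoint intervals, and extend the derivatives to one smooth integrable function with values in $(0,g]$. Its integral is the required sigmoid, since translations of the arguments and values of the activations only change $b$. For $W(g)$, divide the nonlinear activations by $g$, and include pieces of slope 1 for the other neurons. ∎

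## The General Network

We now construct a scheme whose motions must follow a prescribed flow. Put

$$S(\alpha)=\max_\theta|\cos\theta-\cos(3\theta+\alpha)|.$$

This function is computable, even and 1-Lipschitz, with $S(0)=8/\sqrt{27}<1.54$ and $S(\pi)=2$.

*Proposition 2:* Let $\dot\alpha=F(\alpha)$ be a flow on a torus, where the $F_k$ are trigonometric polynomials with rational coefficients and $F_1=0$. One can compute a scheme and an integer $N_0$ such that the following hold for $\kappa=1/N$ and every integer $N\ge N_0$.

(i) If there is a motion of steepness $\vartheta$, then $F$ has an orbit with $S(\alpha_1)\le2\vartheta$ that never meets $\alpha_2=\pi$.

(ii) If $F$ has a forward orbit with $|\alpha_2|\le1/4$ and $S(\alpha_1)=2\vartheta\ge1.92$, then there is a polynomial motion of steepness $\vartheta$.

*Proof:* **The modes.** We add *fast angles* to the $\alpha_k$. A *phase* is an integer combination of angles, and its *fast part* is obtained by deleting the $\alpha_k$. Take one fast angle $\theta_k$ for each $k$, and put $\chi_k=3\theta_k+\alpha_k$.

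Write $F_k=\sum_\mu F_{k\mu}e^{i\mu\cdot\alpha}$, always including the term $\mu=0$. For each term write $\chi_k+\mu\cdot\alpha=m_1+\dots+m_L$, with summands of the form $\pm\theta_j$ or $\pm\chi_j$. Add cancelling pairs so that every $\theta_j$ and $\chi_j$ occurs. Take new fast angles $\varepsilon_0,\dots,\varepsilon_L$, and form the path that starts at $\varepsilon_0$ and has the steps

$$\varepsilon_1,\ m_1,\ \varepsilon_2,\ m_2,\ \dots,\ \varepsilon_L,\ m_L,\ -\varepsilon_1,\ \dots,\ -\varepsilon_L.$$

The *basic* phases are the $\theta_k$, $\chi_k$, $\varepsilon_j$ and the vertices of all these paths. Each step gives a *triad* of basic phases, one being the sum of the other two.

Take four more fast angles $\nu_1,\dots,\nu_4$, the *references*. The *primary* phases are the basic ones, the $\nu_l$, and the $\theta_1+\nu_l$. We also count $\{\theta_1,\nu_l,\theta_1+\nu_l\}$ as a triad. The triads then connect all primary phases. The modes are the primary phases, together with $2m$ and $m\pm\nu_l$ for each primary $m$ that is not a reference.

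Distinct modes have fast parts that are nonzero and distinct up to sign. Indeed, apart from references, a mode is once or twice a basic phase. For a vertex, the coefficient of $\varepsilon_0$ identifies the path and the multiple. Two vertices of a path have the same $\varepsilon$-terms only if they differ by some $m_j$ or by $\chi_k+\mu\cdot\alpha$, and these have nonzero fast parts. The other cases are immediate.

We can therefore give the fast angles integer speeds so that the resulting frequencies $\omega_m$ are nonzero and have distinct absolute values.

**The units and constraints.** The *primary coordinates* are $r_l=\mathrm{Re}\,z_{\nu_l}$ and the real and imaginary parts of the other primary modes. Put $z^TQ_0z=\sum_l l\,r_l^2$.

For each nonzero combination $s$ of primary coordinates with coefficients $0,\pm1$, take a *squaring unit* with input $s$. Denote its output by $[s^2]$. This is only a name, as the unit's function is arbitrary. Also take *driving units* whose inputs have powers spanning all polynomials in $z$ up to a degree fixed below.

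We assign a trigonometric polynomial in the angles, its *model*, to each of the following signals.

| Signal | Model |
|---|---|
| $z_m$, for $m$ not a reference | $e^{im}$ |
| $r_l$ | $\cos\nu_l$ |
| $[s^2]$ | the square of the model of $s$ |
| $G_{\theta_k}$ and $G_{\nu_l}$ | $0$ |
| $G_{\chi_k}$ | $F_k(\alpha)e^{i\chi_k}/\omega_{\chi_k}$ |

The constraints are a rational basis of those linear combinations of the real and imaginary parts of these signals whose model is constant.

The squaring units with inputs $\mathrm{Re}(z_{\theta_k}-z_{\chi_k})$ get the bound $\ell=4$ for $k=1$ and $\ell=15/4$ for $k=2$. The other bounds are chosen next.

**Proof of (ii).** Let $\dot\alpha=\kappa F(\alpha)$ along the given orbit. Let $\dot\nu_l=\omega_{\nu_l}\sqrt{1+l\kappa}$, and let the other fast angles turn at their speeds. Put $z_{\nu_l}=\cos\nu_l+i\sqrt{1+l\kappa}\sin\nu_l$, and $z_m=e^{im}$ for all other modes.

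For these other modes $\dot m=\omega_m+\kappa P_m$. Since $e^{i\alpha_k}=z_{\chi_k}\bar z_{\theta_k}^3$, we may write $P_m$ as a real polynomial in $z$, with degree and coefficients bounded for $\kappa\le1$. Summing over these modes, put

$$K(z)=\sum_m\frac{(|z_m|^2-1)P_m(z)}{2\omega_m}.$$

Along our curve, $\nabla K$ has the component $P_mz_m/\omega_m$ in mode $m$, and zero in the references. Thus (3) holds with $G=\nabla K$ and $b_0=0$.

Give the squaring units the function $\varphi(s)=s^2$. Give the driving units polynomials such that $\sum_p\int_0^{a_p\cdot z}\varphi_p=K$ up to a constant, which fixes the degree they need. Every signal now equals its model, so the constraints are constant.

All slopes have computable bounds independent of $\kappa$, and we take the remaining $\ell_p$ to be more than twice these bounds. The two special units have slopes at most $2S(\alpha_1)=4\vartheta$ and $2(1.54+0.25)<15\vartheta/4$. This proves (ii).

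**Proof of (i).** Move the minimum of the energy to the origin, so that $b_0=0$ and $\varphi_p(0)=0$. Scale the energy of the motion to $1/2$. These changes preserve the steepness and the constancy of the constraints. Let $\Omega$ be a minimal compact invariant set in the limit set of the motion. On $\Omega$,

$$|z|=1+O(\kappa),\qquad z_m(t+\tau)=e^{i\omega_m\tau}z_m(t)+O(\kappa)\quad(|\tau|\le4\pi).\qquad(6)$$

Write $\doteq$ for equality on $\Omega$ up to an additive constant. A quadratic form $q$ in the primary coordinates is a combination of squares $s^2$. Let $[q]$ be the same combination of outputs. The constraints make it well defined up to a constant.

We first show that every primary mode is active. Say that $m$ *follows* $m'$ and $m''$ if some real linear form in $z$ that involves $z_m$ is, up to a constant, a combination of outputs whose inputs involve only $z_{m'}$ and $z_{m''}$. By the product formulas for sines and cosines, each member of a triad follows the other two. Also, every mode that is not primary follows two primary modes.

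Compare such a relation at times $t$ and $t+\tau$, and take the Fourier coefficient at $\omega_m$ over $0\le t\le2\pi$. With $d_m=|e^{i\omega_m\tau}-1|\,|z_m(0)|$, equation (6) gives

$$d_m\le C(d_{m'}+d_{m''}+\kappa)\qquad(0\le\tau\le2\pi).$$

Given a member $m$ of a triad, name the others so that $|\omega_{m'}|<|\omega_{m''}|$. The choice $\tau=2\pi/|\omega_{m''}|$ gives $|z_{m'}|\le C(|z_m|+\kappa)$. The choice $\tau=\pi/|\omega_{m''}|$ then gives the same bound for $|z_{m''}|$. By connectedness, $|z|\le C(|z_m|+\kappa)$ for every primary $m$. Hence $|z_m|\ge c$ on $\Omega$ for small $\kappa$. This has three consequences.

(P1) The primary coordinates and the constant 1 are linearly independent on $\Omega$. Indeed, their Gram matrix over a time $2\pi$ is within $O(\kappa)$ of a diagonal matrix with entries at least $c$.

(P2) Let $s$ be a primary coordinate other than the $r_l$. Along an orbit, $\ddot s=-\omega_m^2s+O(\kappa)$ almost everywhere, and $|s|\ge c$ wherever $\dot s=0$. So the zeros of $\dot s$ are isolated, and they divide the time axis into bounded intervals, each containing a zero of $s$.

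(P3) Since $G_{\nu_l}$ is constant, $r_l$ is a constant plus a nonzero sinusoid of frequency $\omega_{\nu_l}\sqrt{(N+l)/N}$. For $N\ge9$, the numbers $N+1,\dots,N+4$ have distinct squarefree parts, because two numbers above $N$ with the same squarefree part differ by more than $\sqrt N$. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ [20]. So the four frequencies are rationally independent.

These properties force the squaring units to square (refer to the Appendix).

*Lemma 2:* There are a real number $\sigma$ and a linear functional $\beta$ such that $[s^2]\doteq\sigma s^2+2\beta(s)s$ for every squaring unit whose input does not involve the $r_l$.

For a basic triad $m=m'+m''$, the constraints give $z_m\doteq[z_{m'}z_{m''}]$. If $\sigma=0$, this contradicts (P1). So $\sigma\ne0$. Put $Z_m=\sigma z_m+\beta(\mathrm{Re}\,z_m)+i\beta(\mathrm{Im}\,z_m)$. By Lemma 2, $\sigma[q(z)]\doteq q(Z)$ for every quadratic form $q$ in the basic modes.

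The constraints now say that each $|Z_m|$ is constant and that $Z_m\doteq Z_{m'}Z_{m''}$. If the additive constant were nonzero, $Z_m$ would lie on two circles with different centers, and so would be constant. Hence $Z_m=Z_{m'}Z_{m''}$. In the same way $Z_{m'}=Z_m\bar Z_{m''}$ and $Z_{m''}=Z_m\bar Z_{m'}$, so all three moduli equal 1.

Define angles on $\Omega$ by $Z_{\theta_k}=e^{i\theta_k}$ and $Z_{\chi_k}=e^{i(3\theta_k+\alpha_k)}$. Multiplying along the path of the term $(k,\mu)$, with first vertex $m$ and last vertex $m'$, gives $Z_{m'}\bar Z_m=Z_{\chi_k}e^{i\mu\cdot\alpha}$. The constraints on $G$ therefore turn (3) into

$$\dot Z_{\theta_k}\doteq i\omega_{\theta_k}Z_{\theta_k},\qquad \dot Z_{\chi_k}\doteq i\big(3\omega_{\theta_k}+\kappa F_k(\alpha)\big)Z_{\chi_k}.$$

The additive constants vanish, because each of these variables is nonconstant and has modulus 1. Thus $\dot\theta_k=\omega_{\theta_k}$ and $\dot\alpha=\kappa F(\alpha)$.

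By Lemma 2, the two special units have slopes $2(\cos\theta_k-\cos(3\theta_k+\alpha_k))$. For $k=1$ we get $S(\alpha_1)\le2\vartheta$. For $k=2$ the expression in parentheses is at most $15/8$. If $\alpha_2$ reached $\pi$, then within a time $2\pi$ we would have $\theta_2=0$ and $\alpha_2=\pi+O(\kappa)$, which violates this bound. ∎

## Implementation of a Program

It remains to find a flow that tests its parameter $\alpha_1$ with unlimited precision, whatever its initial state.

*Proposition 3:* From a program listing rationals $\gamma_1,\gamma_2,\dots$ with supremum $\gamma'$, one can compute a flow $F$ as in Proposition 2 with the following properties.

(i) $S(\alpha_1)\ge\gamma'$ on every forward orbit that avoids $\alpha_2=\pi$.

(ii) Every value of $\alpha_1$ with $S(\alpha_1)\ge\gamma'$ occurs on a forward orbit with $|\alpha_2|\le1/4$.

*Proof:* We may assume that the list is nondecreasing. Put $\lambda=e^{2\pi}$ and $\rho=e^{-\pi/2}(1+\cos\alpha_1)\in[0,1)$. Write $S(\alpha_1)=\tilde S(\rho)$, and extend $\tilde S$ continuously by constants to a computable function on $\mathbb R$.

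A *machine* is a finite directed graph acting on finitely many stacks and one complex register $\eta$. The stacks hold infinite words. An edge pushes a symbol, pops a prescribed symbol, or changes $\eta$ by a factor $\lambda^{\pm1}$, by adding an integer, or by adding $\pm\rho$. A *run* is an infinite path all of whose pops are legal. Its initial vertex, stacks and register are arbitrary.

**The test.** Let $\mathcal P$ be the following nondeterministic program. It first pushes markers on its working stacks, and it never looks beneath them. At stage $j=1,2,\dots$ it does three things.

1. It computes $h\ge j$ such that a change of $\lambda^{-h}$ in the argument changes $\tilde S$ by at most $1/j$. It guesses integers $d_1,\dots,d_h\in[0,\lambda]$, which define $\rho'=\sum_id_i\lambda^{-i}$.
2. It computes $\tilde S(\rho')$ within $1/j$, and stops if the result is less than $\gamma_j-2/j$.
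3. It divides $\eta$ by $\lambda^{h+1}$ and adds $\rho$. For $i=1,\dots,h$ it multiplies by $\lambda$ and subtracts $d_i$, reaching $\eta/\lambda+\lambda^h(\rho-\rho')$. It then reverses these operations.

The length of stage $j$ is bounded in terms of $j$. If arbitrarily late stages are completed with uniformly bounded register, then $\rho'\to\rho$ along them, and $\tilde S(\rho)\ge\gamma'$. Conversely, if $\tilde S(\rho)\ge\gamma'$, the greedy digits of $\rho$ let $\mathcal P$ continue forever. They also preserve the bound $|\eta|\le2\lambda$ at every step.

**Restarting.** An arbitrary run need not start $\mathcal P$ correctly, so we use recursion in the manner of [16]. Take two more stacks $T_0,T_1$, a side stack, and a stack on which a caller saves its place and the control state of $\mathcal P$. For $i=0,1$, the procedure Call($i$) is as follows.

1. Push a marker # on $T_{1-i}$ and start a new copy of $\mathcal P$.
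2. While the top of $T_i$ is not #: move it to the side stack; execute Call($1-i$); perform one instruction of $\mathcal P$ and push its name on $T_{1-i}$.
3. While the top of $T_{1-i}$ is not #: pop a name and undo that instruction; execute Call($1-i$); move a symbol other than # from the side stack to $T_i$.
4. Pop the marker and return to the calling Call($1-i$).

The *history* of a call is the part of $T_{1-i}$ above the first marker. Its *order* is the number of symbols above the first marker of $T_i$ when it begins, and may be infinite.

A call of finite order $h$ makes only calls of smaller order. By induction, unless the machine stops, it performs $h$ instructions of $\mathcal P$ and returns with all stacks and the register restored. A call of infinite order performs infinitely many instructions of $\mathcal P$.

The calls begun during a run cannot have bounded order. Suppose they did, so that they all return. The calls already in progress at the start then finish one after another. This is because each round of a loop hands the history to a new call, and the history lengthens in step 2 and shortens in step 3.

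Now suppose one of these old calls moves $h$ symbols back in step 3. Its caller then has a history of length at least $h$. The caller moves at least $h+1$ symbols back, whether it resumes in step 2 or in step 3. So the old calls have unbounded histories, which step 3 hands to new calls. This is a contradiction.

It follows that any run with bounded register has $\tilde S(\rho)\ge\gamma'$. Conversely, when this inequality holds, a call of infinite order with greedy guesses gives a run with $|\eta|\le2\lambda$.

**Stacks as numbers.** Number the symbols and the edges within $\{1,\dots,M\}$. Add an *advice stack*, from which each edge pops its own number. Choose an integer $R\ge\max(M+1,2\lambda)$ and a power $\Lambda$ of $\lambda$ with $\Lambda\ge8(R+1)$.

Code the word $a_0a_1\dots$ by the *value* $\xi=\sum_ja_j\Lambda^{-j}$, which is within $1/8$ of $a_0$. Pushing $a$ becomes $\xi\mapsto a+\xi/\Lambda$, and popping $a$ becomes the inverse map.

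Conversely, let a path keep arbitrary complex values within $|\xi|\le R+1$. Decode $\xi$ as $a$ followed by the decoding of $\Lambda(\xi-a)$ if $|\xi-a|\le1/4$ for some $a\in\{1,\dots,M\}$, and as $111\dots$ otherwise. Every push and pop of the path respects this decoding, so the path is a run.

**Exact arithmetic.** For each stack, and for the register, take complex variables $\zeta,X$ that move subject to

$$dX=\Big(-\frac{iX}{\zeta}+\frac1{\zeta-1}+\frac{1+\cos\alpha_1}{\zeta-i}\Big)d\zeta.\qquad(7)$$

Let $X_0(\zeta)$ be the power series solution in the unit disc. For $|\zeta-1/2|<1/3$, define the stored value by

$$\xi=(X-X_0(\zeta))\,\zeta^i/(2\pi i),$$

using the principal branch. It is constant while $\zeta$ stays in this small disc.

A counterclockwise loop about 0 multiplies $\xi$ by $\lambda$. By the residues of $d(X\zeta^i)$, loops about 1 and $i$ in the slit plane add 1 and $\rho$ respectively. Hence the action of each edge on each value is produced by a loop based at $1/2$, which we take along the circles of radius $1/2$ about $0,1,i$. The action depends only on the homotopy class, so it is exact even if the loop is followed approximately.

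**The flow.** Add a clock angle $\tau$ with $\dot\tau=1$ and a real variable $q$. For $r=1/8$ or $1/4$, let $\mathcal B_r$ be the set of states satisfying these conditions:

- $\tau=0$, every $|\zeta-1/2|\le r$, and every $|\xi|\le R+r$;
- for some consecutive edges $e,e'$, the variable $q$ is within $r$ of $e$, and the advice value is within $r$ of $e'$.

Prescribe $\dot q$ and each $\dot\zeta$ as follows. In the first half of the clock period, each $\zeta$ relaxes toward $1/2$, and $q$ relaxes toward the integer nearest the advice value. Both end within $1/16$ of their targets. In the second half, $q$ is held, and each $\zeta$ moves with the velocity of the loop for the edge nearest $q$. With cutoffs, these velocities are computable Lipschitz functions of the state.

Write every real coordinate of $q,\zeta,X$ as $R'\sin\alpha_k$, using a new angle with $|\alpha_k|<\pi/2$. Here $R'$ is an integer more than twice the size of these coordinates during one period from $\mathcal B_{1/4}$.

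Multiplying by $\zeta(\zeta-1)(\zeta-i)$ and by the $\cos\alpha_k$ clears all denominators in (7). So, apart from the clock, our field is a combination of rational trigonometric vector fields that respect (7). Its coefficients, after a further cutoff, are computable Lipschitz functions on the torus. Replace them by rational trigonometric polynomials. Gronwall's inequality gives a computable tolerance for which the variables change by less than $1/16$ during one period from $\mathcal B_{1/4}$.

One period now applies the edge $e'$ exactly to all values. It ends with $|q-e'|\le1/8$ and every $|\zeta-1/2|\le1/8$. If $S(\alpha_1)\ge\gamma'$, we put a run on the advice stack and obtain an orbit that lies in $\mathcal B_{1/8}$ whenever $\tau=0$. Conversely, an orbit that lies in $\mathcal B_{1/4}$ whenever $\tau=0$ gives a run with bounded register, so $S(\alpha_1)\ge\gamma'$.

**The angle $\alpha_2$.** Let $V$ bound the speed of the flow constructed so far, and let $|\tau|$ be the distance of the clock from zero. Put

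$$\Psi_0=N'\max\big(0,\ \mathrm{dist}(\cdot,\mathcal B_{1/8})-V|\tau|\big),$$

with $N'$ so large that $\Psi_0\ge4$ at states outside $\mathcal B_{1/4}$ with $\tau=0$. Take a rational trigonometric polynomial $\Psi$ within $1/5$ of $\Psi_0$, and add the equation $\dot\alpha_2=N''(\Psi-\sin\alpha_2)$.

On the orbits that always return to $\mathcal B_{1/8}$ we have $\Psi_0=0$, so the interval $|\alpha_2|\le1/4$ is invariant. If an orbit is outside $\mathcal B_{1/4}$ when $\tau=0$, then $\Psi\ge2$ for a computable length of time. For a large integer $N''$, the angle $\alpha_2$ makes a full turn in that time. ∎

*Proof of Theorems 1 and 2:* Let $\gamma\ge0.98$ be the supremum of a given computable sequence. Apply Proposition 3 with $\gamma'=4\gamma-2$, and then Propositions 2 and 1 with a sufficiently small $\kappa=1/N$. This computes a mixed network $W$.

If either hypothesis of Proposition 1(i) holds for some $g\ge1/2$, the three propositions give $4\gamma-2\le2\min(1,2g-1)$. That is,

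$$\gamma\le\min(1,g).\qquad(8)$$

If $\gamma<1$, choose $\alpha_1$ with $S(\alpha_1)=4\gamma-2$. We obtain a polynomial motion of steepness $2\gamma-1$, so Proposition 1(ii) applies to every $g>\gamma$. Thus the critical gain is $\gamma$ when $\gamma<1$, and it is infinite when $\gamma>1$.

Every positive left computable number is a rational multiple of one in $[0.98,1)$, and replacing $W$ by $W(t)$ divides the critical gain by $t$. This completes Theorem 1(a). For (b), list $0.98$ until the Turing machine halts, and list 2 afterwards.

For Theorem 2, take $\gamma=0.98+0.01\sum_j2^{-j}$, summed over the indices $j\ge1$ of halting machines. This number is left computable but not computable. Write $W(t)=W_0+tW_1$. Inequality (8) gives the assertion for $1/2\le t<\gamma$, and smaller $t$ only restricts the activations further. Proposition 1(ii) gives the assertion for $t>\gamma$. ∎

The failure in these networks is not visible at the equilibrium. Linear activations would give $\sigma=0$ in Lemma 2, so they support no motion. Hence $-I+W\Sigma$ is a stable matrix for all nonnegative slopes at the nonlinear neurons. For sigmoids of any gain, the equilibrium is therefore unique and locally stable, and the matrix inverted in the learning rule of [4] is nonsingular.

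## Conclusion

For rational networks that may contain linear neurons, the finite positive critical gains are exactly the positive left computable numbers. Every safe rational gain can be certified in finite time, but no algorithm can tell how close a certified gain is to the critical one. Without linear neurons, the exact region of convergence for 1-Lipschitz activations is undecidable for a fixed number of neurons.

The networks are very large, and their weights are tuned exactly. The sigmoid in Theorem 2 has straight pieces of slope 1, so that theorem says nothing about a prescribed activation such as the logistic function. Its parameter scales only some of the weights. We have not settled whether the threshold for scaling all the weights together is computable.

## Appendix

**Proof of (5).** Here all activations are 1-Lipschitz and vanish at zero. Each $v_i$ is a nondecreasing function of $x_i$ with $\kappa v_i^2\le2x_iv_i$, and $\nabla H=x+O(\kappa|x|)$. From (4),

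$$\dot H=-D+O(\kappa|x||v|).\qquad(A-1)$$

Since $\kappa|v|^2\le2D$, it follows that $|\dot H+D|\le D/2+C\kappa|x|^2$.

Scale so that $|x(0)|=1$, and put $\delta=\int_0^{2\pi}D\,dt$. Then $|x|\le2$ on $[0,2\pi]$, and $H(x(2\pi))-H(x(0))\le-\delta/2+C_1\kappa$. This gives (5) unless $\delta<4C_1\kappa$, which we now assume.

It follows that $|x|=1+O(\kappa)$ and $\int|v|^2=O(1)$. By (4), $|x(t)-x(t')|\le C|t-t'|^{1/2}$. Also $\int|\Pi x|^2=O(\kappa)$, and these two estimates give $|\Pi x|=O(\kappa^{1/4})$ at every time.

A unit vector of $\mathcal Z$ has at most $d-1$ zero coordinates, out of at least $2d$. So at any time $t_0$ there is a set $I$ of $d$ coordinates of $x$ that keep modulus at least $c$ for a further time $c$. During that time $\int|v_i|\le\delta/c=O(\kappa)$ for $i\in I$.

Put $\Delta=x-e^{At}(x(0)-\Pi x(0))$. By the choice of coordinates, $|\Delta|\le C(|\Delta_I|+|\Pi\Delta|)$, and $\Pi\Delta=\Pi x$. Integrating the components of (4) in $I$, we obtain on this interval

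$$|\Delta(t)|\le C\Big(|\Delta(t_0)|+\int_{t_0}^t|\Delta|+\kappa^{1/4}\Big).$$

Gronwall's inequality, applied on boundedly many intervals, gives $\Delta=O(\kappa^{1/4})$ on $[0,2\pi]$.

For a unit vector $x'\in\mathcal Z$, every coordinate of $e^{At}x'$ is a nonzero trigonometric polynomial of mean zero. This holds because the $|\omega_m|$ are distinct and no coordinate vanishes on a mode. By compactness, each $x_i$ is therefore at least $c$ on a time interval of length $c$, and at most $-c$ on another. Hence $\delta\ge c^2(v_i(c)-v_i(-c))$. By monotonicity,

$$|v_i|\le v_i(c)-v_i(-c)+x_iv_i/c.$$

So $\int|v|\le C\delta$, and (A-1) gives $H(x(2\pi))-H(x(0))\le-\delta+C\kappa\delta$. This proves (5). The constants obtained by compactness are positive minima of computable functions on the unit sphere of $\mathcal Z$, so they have computable positive lower bounds. ∎

**Proof of Lemma 2.** Fix an invariant probability measure on $\Omega$. It has full support, and every orbit is dense. By (P3), the four reference phases are uniformly distributed on the four-torus. In particular, for $l\ne j$, the pair $(r_l,r_j)$ fills a rectangle, and almost surely avoids any given countable union of Lipschitz curves.

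By Fubini's theorem, a property of almost every point holds at almost every time on some orbit. We also use that a locally Lipschitz function on an interval is constant if its value lies in a fixed null set at almost every time.

*Common values.* Let $s$ be continuous on $\Omega$, let $l\ne j$, and let $\psi,\psi_1,\psi_2$ be locally Lipschitz on open subsets of $\mathbb R$. We claim that at almost every point where

$$\psi(s)=\psi_1(s+r_l)=\psi_2(s+r_j),\qquad(A-2)$$

the common value lies in a fixed null set.

Indeed, the points where $\psi_1$ or $\psi_2$ has zero or no derivative have a null image. The rest of each domain is a countable union of sets on which the function is bi-Lipschitz. On these sets, (A-2) makes both $r_l$ and $r_j$ locally Lipschitz functions of $s$. This has probability zero.

*The references.* On a rectangle we have

$$[(r_l+r_j)^2]+[(r_l-r_j)^2]\doteq2[r_l^2]+2[r_j^2].$$

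Let $\varphi_\pm$ be the functions of the two units on the left. The mixed derivative, in the sense of distributions, gives $\varphi_+''(r_l+r_j)=\varphi_-''(r_l-r_j)$. Both sides must equal one constant $2\sigma$. Comparing terms, we find numbers $\beta_l$ such that for all $l,j$, with the same $\sigma$,

$$[r_lr_j]\doteq\sigma r_lr_j+\beta_lr_j+\beta_jr_l.$$

For $s$ as in the lemma, put $e_0=[s^2]-\sigma s^2$ and $e_l=2([sr_l]-\sigma sr_l-\beta_ls)$. Expanding $[(s+\mathbf k\cdot r)^2]$ gives Lipschitz functions $\psi_{\mathbf k}$ with

$$e_0+\sum_{l=1}^4k_le_l=\psi_{\mathbf k}(s+\mathbf k\cdot r),\qquad\mathbf k\in\{0,\pm1\}^4.\qquad(A-3)$$

Write $\psi_0$, $\psi_l^\pm$ and $\psi_{lj}$ for those with arguments $s$, $s\pm r_l$ and $s+r_l+r_j$.

*A single coordinate.* Let $s$ be the real or imaginary part of $z_m$. The modes $2m$ and $m\pm\nu_l$ are present, so the constraints make $[s^2]$ and $[sr_l]$ affine in $z$. Hence $e_0$ and the $e_l$ have Lipschitz time derivatives. By the inverse function theorem, $\psi_{\mathbf k}$ has a Lipschitz derivative near every value that its argument passes with nonzero speed.

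From (A-3),

$$\psi_l^+(s+r_l)+\psi_l^-(s-r_l)=2\psi_0(s).\qquad(A-4)$$

Call $l$ *regular* at a point if $|\dot r_l|\ne|\dot s|$. Call a regular $l$ *good* if $(\psi_l^+)'(s+r_l)=(\psi_l^-)'(s-r_l)$, and *tilted* otherwise.

Almost surely the $|\dot r_l|$ are distinct, so at most one index is not regular. Where $l$ is tilted, the implicit function theorem applied to (A-4) puts $(s,r_l)$ on one of countably many Lipschitz graphs over $s$. So almost surely at most one index is tilted, and at least two are good.

Where $l$ is good and $\dot s\ne0$, differentiating (A-4) in time gives $(\psi_l^+)'(s+r_l)=\psi_0'(s)$. By the claim on common values, $\psi_0'(s)$ almost surely lies in a null set. On a suitable orbit it is therefore constant between consecutive zeros of $\dot s$. By (P2), this constant is always $\psi_0'(0)$, which we call $2\beta(s)$. Since the orbit is dense, $e_0\doteq2\beta(s)s$.

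Subtract the corresponding affine function from $e_0$ and from every $\psi_{\mathbf k}$, and subtract $2\beta(s)r_l$ from $e_l$. Now $e_0=0$ and $e_l=\psi_l^+(s+r_l)=-\psi_l^-(s-r_l)$. Almost surely, every good index $j$ has $(\psi_j^+)'=0$ and $\dot e_j=0$.

Suppose that $\dot e_l\ne0$ at such a point. Then $l$ is regular and not good, so it is tilted. Take a good $j$. Since $\dot e_l+\dot e_j\ne0$, the argument of $\psi_{lj}$ has nonzero speed and $\psi_{lj}'\ne0$. Hence the equation

$$\psi_{lj}(s+r_l+r_j)-\psi_j^+(s+r_j)=\psi_l^+(s+r_l)$$

determines $r_j$ locally as a Lipschitz function of $(s,r_l)$. As $l$ is tilted, $(r_l,r_j)$ lies on one of countably many Lipschitz curves, which has probability zero. So $\dot e_l=0$ everywhere, by continuity. For the original $e_l$, this says that $e_l\doteq2\beta(s)r_l$.

*General inputs.* Extend $\beta$ linearly. The last relation then holds for every $s$ in the lemma, because $e_l$ is linear in $s$. By (A-3), $e_0-2\beta(s)s$ is at once a Lipschitz function of $s$, of $s+r_1$ and of $s+r_2$. By the claim on common values it is constant on a dense orbit, and hence on $\Omega$. ∎

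## References

[1] J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons", Proc. Natl. Acad. Sci. USA, vol. 81, 1984.

[2] L. Almeida, "A learning rule for asynchronous perceptrons with feedback in a combinatorial environment", Proc. First Int. Conf. on Neural Networks, San Diego, 1987.

[3] F. Pineda, "Generalization of back-propagation to recurrent neural networks", Phys. Rev. Lett., vol. 59, 1987.

[4] A. Atiya, "Learning on a general network", Neural Information Processing Systems, Denver, 1987.

[5] M. Forti and A. Tesi, "New conditions for global stability of neural networks with application to linear and quadratic programming problems", IEEE Trans. Circuits Syst. I, vol. 42, 1995.

[6] A. Gokhale, A. Proskurnikov, Y. Kawano, and F. Bullo, "Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning", arXiv:2604.00119, 2026.

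[7] W. Retnaraj, S. Betteti, F. Bullo, and J. Cortés, "Global stability certificates for asymmetric firing-rate networks", arXiv:2612.15707, 2026.

[8] G. Zames and P. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities", SIAM J. Control, vol. 6, 1968.

[9] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails", arXiv:2607.23599, 2026.

[10] L. Gurvits and A. Olshevsky, "On the NP-hardness of checking matrix polytope stability and continuous-time switching stability", IEEE Trans. Automat. Control, vol. 54, 2009.

[11] V. Blondel and J. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable", Systems Control Lett., vol. 41, 2000.

[12] V. Blondel, O. Bournez, P. Koiran, and J. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable", J. Comput. System Sci., vol. 62, 2001.

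[13] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable", arXiv:2609.22058, 2026.

[14] I. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable", arXiv:2610.12434, 2026.

[15] T. Tao, "On the universality of potential well dynamics", Dynamics of PDE, vol. 14, 2017.

[16] P. Hooper, "The undecidability of the Turing machine immortality problem", J. Symbolic Logic, vol. 31, 1966.

[17] C. Moore, "Unpredictability and undecidability in dynamical systems", Phys. Rev. Lett., vol. 64, 1990.

[18] M. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems", Theoret. Comput. Sci., vol. 138, 1995.

[19] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type", Ann. of Math., vol. 171, 2010.

[20] A. Besicovitch, "On the linear independence of fractional powers of integers", J. London Math. Soc., vol. 15, 1940.
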